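\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{QWENDY: A Short Proof of Correctness by a Choice of Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The QWENDY method of Wang and Tian computes a gene regulatory network from the means and covariance matrices of gene expression at four time points. Its main theorem says that exact data from a linear model yield the true network. We give a short proof. The output does not depend on the signs of the eigenvectors used in the computation, and for one choice of signs it can be read off directly. The proof covers every input that satisfies the original hypotheses and on which the method is defined, meaning that it meets neither the sign of zero nor a tie. We show that the original statement fails on all remaining inputs, so this restriction cannot be removed. The argument also avoids an incorrect step in the original proof.
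\end{abstract}

\section{Introduction}
A gene regulatory network (GRN) on $n$ genes is described by an $n\times n$ matrix $A$, whose entries record how the genes act on each other. Single-cell experiments destroy the cells that they measure, so $A$ has to be recovered from snapshots of a population. In a linear model with time step $t$, the matrix $I+tA$ carries the mean and the covariance matrix of each snapshot to those of the next.

Wang and Tian \cite{qwendy} introduced QWENDY, which computes this matrix from four snapshots by matrix decompositions. Their Theorem~1 asserts that, under three nondegeneracy conditions, exact data give the true matrix. Their proof follows the true matrix through three nested fitting problems. The first reduces the unknown to an orthogonal matrix, the second to a vector of signs, and the third, after a relaxation, to a single sign.

In this paper, we prove the theorem without these fitting problems. QWENDY builds one basis from the first three covariance matrices and, by the same recipe, another from the last three. We may choose the first basis to be the image of the second under the true matrix. The two matrices that QWENDY multiplies entry by entry are then equal. Their product is nonnegative, so all the signs that QWENDY computes agree.

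Read literally, the statement in \cite{qwendy} is false: two different matrices can generate the same data while all three conditions hold (Example~\ref{ex1}). It needs two provisos, which together say that the instructions of the method make sense. Two of the means must differ, as is assumed in the setup and the proof of \cite{qwendy}. Also, the numbers whose signs are taken must be nonzero, as is tacit in the requirement there that each sign be $\pm1$. With these provisos we prove the theorem, and we show that it fails whenever one of them fails.

Section~\ref{sec2} describes earlier work. Section~\ref{sec3} recalls the method and gives the proof. Section~\ref{sec4}, which the proof does not use, treats the exceptional inputs and two examples. Sections~\ref{sec5} and~\ref{sec6} contain conclusions and further remarks.

\section{Literature review}
\label{sec2}
QWENDY extends the WENDY method \cite{wendy}, which fits the same model to two covariance matrices. Earlier, Aalto, Lamoline and Gon\c{c}alves \cite{aalto} showed that means and covariances at three time points can suffice to identify a discrete-time linear system. Their result is about identifiability, while the theorem considered here is about the output of a particular algorithm.

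The only earlier proof of this theorem that we know is the one in \cite{qwendy}. Like ours, it rests on the fact that distinct eigenvalues leave only signs undetermined. Our last step, which uses the means to fix the overall sign, is a rearrangement of theirs. Their proof also asserts that the true vector of signs is itself the leading eigenvector computed by the method. This need not be so, even when the method succeeds (Example~\ref{ex2}).

Recovering signs by rounding a leading eigenvector is the eigenvector method for synchronization, due to Singer \cite{singer}; see Cucuringu \cite{cucuringu} for the group $\{\pm1\}$. Conjugation by a diagonal matrix of signs is known as switching in the theory of signed graphs. Combining it with Perron--Frobenius theory to find the signs of a leading eigenvector is also known; see Tian and Lambiotte \cite[Theorem~3.4 and Proposition~3.6]{tian}. From this circle of ideas we borrow the classical device of replacing an eigenvector by its entrywise absolute value. None of the results above is used in our proof.

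\section{Methods}
\label{sec3}
\subsection{Setup}
The data at times $0,t,2t,3t$, where $t>0$, are $n\times n$ covariance matrices $K_0,\ldots,K_3$ and row vectors of means $\mathbf{x}_0,\ldots,\mathbf{x}_3$. They follow the model with matrix $B_0=I+tA$ if, for some row vector $\mathbf{c}$,
\begin{align}
K_{i+1}&=B_0^\T K_iB_0, & i&=0,1,2, \label{eqk}\\
\mathbf{x}_{i+1}&=\mathbf{x}_iB_0+t\mathbf{c}, & i&=0,1,2. \label{eqx}
\end{align}

A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$. We use two immediate consequences of the spectral theorem for a real symmetric matrix $M$. A unit eigenvector of a simple eigenvalue is unique up to sign. The unit vectors that maximize $\mathbf{u}^\T M\mathbf{u}$ are exactly the unit eigenvectors of the largest eigenvalue.

\subsection{Algorithm details}
The following is Algorithm~1 of \cite{qwendy}, with the abbreviations $U$ and $V$ added.

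\medskip
\noindent\textbf{Step} (1): Compute the Cholesky factorizations $K_0=L_0L_0^\T$ and $K_1=L_1L_1^\T$.

\medskip
\noindent\textbf{Step} (2): Choose orthogonal $P_1,P_2$ such that
\[
L_0^{-1}K_1L_0^{-\T}=P_1D_1P_1^\T,\qquad L_1^{-1}K_2L_1^{-\T}=P_2D_2P_2^\T,
\]
where $D_1,D_2$ are diagonal with increasing entries. In terms of $U=L_0^{-\T}P_1$ and $V=L_1^{-\T}P_2$, this is the same as choosing any $U,V$ such that
\begin{align}
U^\T K_0U&=I, & U^\T K_1U&\text{ is diagonal with increasing entries}, \label{equ}\\
V^\T K_1V&=I, & V^\T K_2V&\text{ is diagonal with increasing entries}. \label{eqv}
\end{align}

\noindent\textbf{Step} (3): Form the symmetric matrices $H$, $G$, $C$ given by
\[
H=U^\T K_2U,\qquad G=V^\T K_3V,\qquad C_{jk}=G_{jk}H_{jk}.
\]
Let the column $\mathbf{v}$ be a unit eigenvector of the largest eigenvalue of $C$. Set
\[
W=\diag(\sign v_1,\ldots,\sign v_n),\qquad
B=L_0^{-\T}P_1WP_2^\T L_1^\T=UWV^{-1}.
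\]

\noindent\textbf{Step} (4): For $X=B$ and $X=-B$, compute $\mathbf{c}_i=(\mathbf{x}_{i+1}-\mathbf{x}_iX)/t$ for $i=0,1,2$, their average $\bar{\mathbf{c}}$, and the error $E(X)=\sum_i\|\mathbf{c}_i-\bar{\mathbf{c}}\|_2^2$. Output the matrix $X$ with the smaller error. The inferred GRN is $(X-I)/t$.

\subsection{Correctness of the QWENDY method}
Conditions (1)--(3) below are those of \cite[Theorem~1]{qwendy}.

\begin{theorem}
\label{thm1}
Let the data satisfy Eqs.~\ref{eqk}--\ref{eqx} for some $B_0$, and assume that

\noindent (1) $K_0,K_1,K_2,K_3$ are invertible;

\noindent (2) neither $L_0^{-1}K_1L_0^{-\T}$ nor $L_1^{-1}K_2L_1^{-\T}$ has a repeated eigenvalue;

\noindent (3) $C$ has no repeated eigenvalue.

\noindent Then QWENDY outputs $B_0$, provided that $\mathbf{v}$ has no zero entry and $\mathbf{x}_1\ne\mathbf{x}_2$.
\end{theorem}

\begin{proof}
Keep $V$ fixed. By condition (2), the columns of $P_1$ are unique up to sign, so any other choice of $U$ in Step (2) has the form $US$ for a sign matrix $S$. That choice replaces $H,C,\mathbf{v},W$ by
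\[
SHS,\qquad SCS,\qquad \pm S\mathbf{v},\qquad \pm SW.
\]
This preserves the hypotheses and, since $S^2=I$, the pair $\pm UWV^{-1}$. Hence we may use any $U$ that satisfies Eq.~\ref{equ}.

Take $U=B_0V$. By Eq.~\ref{eqk},
\begin{equation}
U^\T K_iU=V^\T K_{i+1}V,\qquad i=0,1,2.
\label{shift}
\end{equation}
The cases $i=0,1$ turn Eq.~\ref{eqv} into Eq.~\ref{equ}, so this choice is allowed. The case $i=2$ says that $H=G$, so $C_{jk}=H_{jk}^2\ge0$. The entrywise absolute value of $\mathbf{v}$ therefore satisfies $|\mathbf{v}|^\T C|\mathbf{v}|\ge\mathbf{v}^\T C\mathbf{v}$, and is also a unit eigenvector of the largest eigenvalue. By condition (3), $\mathbf{v}=\pm|\mathbf{v}|$. As no entry is zero, $W=\pm I$, and
\[
B=\pm UV^{-1}=\pm B_0.
\]

In Step (4), Eq.~\ref{eqx} gives $\mathbf{c}_i=\mathbf{c}$ for $X=B_0$, and $\mathbf{c}_i=2\mathbf{x}_{i+1}/t-\mathbf{c}$ for $X=-B_0$. Since $\mathbf{x}_1\ne\mathbf{x}_2$, we have $E(B_0)=0<E(-B_0)$.
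\end{proof}

\section{Performance on exceptional inputs and two examples}
\label{sec4}
We first show that the two provisos lose nothing: the guarantee fails on every input that they exclude. Changing the signs of columns of $U$ or of $V$ conjugates $C$ by a sign matrix. Thus condition (3) and the positions of the zero entries of $\mathbf{v}$ depend only on the data.

\begin{proposition}
\label{prop1}
Assume Eqs.~\ref{eqk}--\ref{eqx} and conditions (1)--(3).

\noindent (a) If $\mathbf{x}_1=\mathbf{x}_2$, then the data also follow the model with matrix $-B_0\ne B_0$, and $E(-B_0)=E(B_0)=0$.

\noindent (b) If $\mathbf{v}$ has a zero entry, then, whatever value is given to $\sign 0$, some valid choice of eigenvectors gives $B\ne\pm B_0$. Moreover, Eq.~\ref{eqk} has a solution other than $\pm B_0$.
\end{proposition}

\begin{proof}
(a) By Eq.~\ref{eqx}, $\mathbf{x}_3-\mathbf{x}_2=(\mathbf{x}_2-\mathbf{x}_1)B_0=0$. So the three vectors $\mathbf{c}_i=2\mathbf{x}_{i+1}/t-\mathbf{c}$ belonging to $-B_0$ coincide, and $-B_0$ satisfies Eq.~\ref{eqx} with their common value in place of $\mathbf{c}$. It also satisfies Eq.~\ref{eqk}, and $B_0\ne0$ because $K_1$ is invertible.

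(b) Take $U=B_0V$. As in the proof of Theorem~\ref{thm1}, $C_{jk}=H_{jk}^2$ and we may take $\mathbf{v}=|\mathbf{v}|$. Let $S$ be the sign matrix with $S_{jj}=-1$ exactly when $v_j=0$. Then $S\ne\pm I$. If $v_j=0$, then
\[
0=(C\mathbf{v})_j=\sum_kH_{jk}^2v_k,
\]
so $H_{jk}=0$ whenever $v_k\ne0$. Hence $SHS=H$, and the choices $U$ and $US$ give the same $C$. With the same $\mathbf{v}$ and $W$, they produce $UWV^{-1}$ and $USWV^{-1}$. If both were in $\{B_0,-B_0\}$, then $W$ and $SW$ would both be in $\{I,-I\}$, contrary to $S\ne\pm I$.

Finally, $S$ commutes with $U^\T K_iU$ for $i=0,1,2$. Thus Eq.~\ref{shift} holds with $US$ in place of $U$, and $USV^{-1}\ne\pm B_0$ solves Eq.~\ref{eqk}.
\end{proof}

The next example shows that case (b) occurs. It also shows that no algorithm can recover $B_0$ under conditions (1)--(3) alone, even if all four means differ.

\begin{example}
\label{ex1}
Let $t=1$, $K_i=\diag(4^i,9^i)$ and $\mathbf{x}_i=(1,3^i)$. Eqs.~\ref{eqk}--\ref{eqx} hold for each of
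\[
B_0=\diag(2,3),\ \ \mathbf{c}=(-1,0)
\qquad\text{and}\qquad
B_0=\diag(-2,3),\ \ \mathbf{c}=(3,0).
\]
Both matrices in condition (2) equal $\diag(4,9)$. Also $G=H=\diag(16,81)$, so $C=\diag(16^2,81^2)$. Conditions (1)--(3) hold, and $\mathbf{v}=\pm(0,1)^\T$.
\end{example}

The proof in \cite{qwendy} claims that the leading eigenvector of $C$, suitably scaled, already has entries $\pm1$. The following input satisfies all hypotheses of Theorem~\ref{thm1} and contradicts this claim.

\begin{example}
\label{ex2}
Take any means that satisfy Eq.~\ref{eqx} with $\mathbf{x}_1\ne\mathbf{x}_2$, where
\[
B_0=\begin{pmatrix}1&2\\-1&2\end{pmatrix},\qquad K_0=I,\qquad
K_1=\begin{pmatrix}2&0\\0&8\end{pmatrix},\qquad
K_2=\begin{pmatrix}10&-12\\-12&40\end{pmatrix},
\]
and $K_3=B_0^\T K_2B_0$. We may take $U=I$ and $V=B_0^{-1}$. Then $D_1=D_2=K_1$, $G=H=K_2$, and
\[
C=\begin{pmatrix}100&144\\144&1600\end{pmatrix}.
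\]
This matrix has distinct eigenvalues and a positive leading eigenvector, but neither $(1,1)^\T$ nor $(1,-1)^\T$ is an eigenvector. Thus the rounding in Step (3) is needed even for exact data.
\end{example}

\section{Conclusion}
\label{sec5}
The correctness of QWENDY comes from the single substitution $U=B_0V$. The proof needs no parametrization of the candidate solutions, no comparison of the spectra $D_1$ and $D_2$, and no least-squares problem or relaxation. In particular, it does not use Lemma~1 of \cite{qwendy}, or the Birkhoff--von Neumann theorem and the rearrangement inequality behind it. That lemma keeps its role of explaining the method on inexact data.

Theorem~\ref{thm1} and Proposition~\ref{prop1} also determine the range of validity of the original statement. For exact data satisfying conditions (1)--(3), QWENDY is guaranteed to return $B_0$ if and only if $\mathbf{v}$ has no zero entry and $\mathbf{x}_1\ne\mathbf{x}_2$.

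\section{Discussion}
\label{sec6}
The proof of Theorem~\ref{thm1} uses less than conditions (1)--(3). Besides the two provisos, it is enough that $K_0$ and $K_1$ are invertible, that $L_0^{-1}K_1L_0^{-\T}$ has distinct eigenvalues, and that the largest eigenvalue of $C$ is simple.

The proviso on $\mathbf{v}$ has a meaning that does not refer to the algorithm. If it holds, the first two paragraphs of that proof apply to every solution of Eq.~\ref{eqk}, so every solution equals $\pm B$. If it fails, Proposition~\ref{prop1}(b) gives a further solution. Under conditions (1)--(3), therefore, $\mathbf{v}$ has no zero entry exactly when the four covariance matrices determine $B_0$ up to sign. Both provisos can be tested during the computation, together with the checks already listed in \cite{qwendy}.

\begin{thebibliography}{9}
\bibitem{qwendy}
Y.~Wang and X.~Tian.
QWENDY: Gene regulatory network inference by quadruple covariance matrices.
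arXiv:2503.09605, 2025.

\bibitem{wendy}
Y.~Wang, P.~Zheng, Y.-C.~Cheng, Z.~Wang, and A.~Aravkin.
WENDY: Covariance dynamics based gene regulatory network inference.
\emph{Mathematical Biosciences}, 377:109284, 2024.

\bibitem{aalto}
A.~Aalto, F.~Lamoline, and J.~Gon\c{c}alves.
Linear system identifiability from single-cell data.
\emph{Systems \& Control Letters}, 165:105287, 2022.

\bibitem{singer}
A.~Singer.
Angular synchronization by eigenvectors and semidefinite programming.
\emph{Applied and Computational Harmonic Analysis}, 30(1):20--36, 2011.

\bibitem{cucuringu}
M.~Cucuringu.
Synchronization over $\mathbb{Z}_2$ and community detection in multiplex signed networks with constraints.
arXiv:1504.04061, 2015.

\bibitem{tian}
Y.~Tian and R.~Lambiotte.
Spreading and structural balance on signed networks.
arXiv:2212.10158, 2022.
\end{thebibliography}

\end{document}
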